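\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newcommand{\tensor}[1]{\bm{\mathcal{#1}}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Three passes or one: The arithmetic cost of the HOSCF matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The higher-order self-consistent field (HOSCF) algorithm for best rank-one approximation spends almost all of its time on one matrix, whose blocks are the contractions of a tensor with vectors in all modes but two. For a tensor of order $d\geq3$ with $N=I^d$ entries, HOSCF uses about $\binom d2N$ multiply-adds for this matrix, and dimension trees use about $3N$. In this paper, we determine how far this cost can be reduced by branch-free programs in exact arithmetic. We first prove that every such program which starts from the entries of the tensor, and is defined and correct for all vectors, performs at least $(3-o(1))N$ operations on pairs of tensor-dependent quantities. If the program is linear in the tensor, these operations are additions. The bound is exact for $d=3$, and it holds even for a single product of the matrix with a vector. We then show that, if $o(N)$ linear combinations of the entries are stored in advance, the whole matrix can be formed with $(1+o(1))N$ multiply-adds and no division. This is the cost of one tensor-times-vector product, and it is again optimal to leading order. The construction pays off only at very large sizes, so we also give a simple encoding with cost $\frac{d-1}{d-3}N+O_d(N/I)$ for $d\geq5$.
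\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Iterative methods for the best rank-one approximation of a dense tensor, such as the higher-order power method \cite{DDV}, are dominated by contractions of the tensor with the current factor vectors. Xiao, Li and Yang \cite{XLY} recently proposed the higher-order self-consistent field (HOSCF) algorithm, which updates all factors at once from an eigenvector of a symmetric matrix $\bm J$. For a tensor of order $d$ with $N$ entries, they form the $\binom d2$ blocks of $\bm J$ independently, with about $\binom d2N$ multiply-adds. This step takes more than $99\%$ of the sequential running time in their experiments. How much a HOSCF iteration can be accelerated is therefore a question about the arithmetic complexity of $\bm J$.

The standard way to share work between contractions is a dimension tree \cite{PTC}. The blocks of $\bm J$ are the rank-one case of the pairwise perturbation operators of Ma and Solomonik \cite{MS1}, whose tree passes over the tensor three times and costs about $3N$ multiply-adds. In alternating least squares, one of these passes can be inherited from the preceding sweep, and a sweep itself can be amortized to about $\frac d{d-1}N$ multiply-adds \cite{MS2}. Both savings require some factor to stay unchanged, which does not happen in HOSCF. To our knowledge, $3N$ is the best known leading term for $\bm J$. In the other direction, the usual transposition argument \cite{KKB} gives a lower bound of only about $2N$ additions. Counting multiplications gives less, because aggregation in the style of Pan \cite{Pan} reduces their number to $N+o(N)$ at the price of more additions.

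In this paper, we show that the optimal leading constant is $3$ without precomputation and $1$ with it. Throughout, programs are branch-free and never divide by zero, and the lower bounds count operations on two tensor-dependent operands. For a tensor of size $I_1\times\cdots\times I_d$ and arbitrary vectors, we first prove the lower bound
\[
3N-\sum_{m<n}I_mI_n .
\]
Subtraction and arbitrary constants are allowed. Thus the independent evaluation in \cite{XLY} is exactly optimal in this measure for $d=3$, and dimension trees are asymptotically optimal for cubical tensors of every order $d\geq3$. One product $\bm J\bm y$ already requires $3N-\sum_nI_n$ such operations, so a matrix-free eigensolver does not avoid the cost. For programs that accept only unit vectors, both bounds hold with $I_n-1$ in place of $I_n$.

Since HOSCF uses the same tensor in every iteration, it is natural to allow precomputation. No invertible linear recoding of the tensor breaks the bound above. However, for cubical tensors we construct a table of $O(N^{0.999})$ additional numbers with which $\bm J$ costs $N+O(N^{0.999})$ multiply-adds, all operations included. No table of continuous functions of the tensor, however large, improves the leading term.

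The proofs build on several known ideas. The lower bound combines transposition \cite{KKB} with the codimension of a singular locus, a quantity that Kumar \cite{Kumar} used for algebraic branching programs. The new step is an elimination that turns this codimension into one additional operation for each entry of the tensor. The upper bound combines aggregation with a three-mode version of the code-based graphs of Alon, Moitra and Sudakov \cite{AMS}. As in coded caching \cite{MN}, one sum serves several outputs, and each output removes the unwanted terms using stored data. A related saving of multiplications, for one matrix applied to several vectors, is due to Brockett and Dobkin \cite{BD}. Here the contractions are in different modes, and the additions are saved as well.

Section \ref{sec:prelim} fixes the notation and the cost model. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:upper} presents the algorithms with precomputation, and Section \ref{sec:concl} concludes the paper.

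\section{Preliminaries}\label{sec:prelim}

Let $\tensor A\in\mathbb R^{I_1\times\cdots\times I_d}$ with $d\geq3$, and put
\[
N=\prod_nI_n,\qquad R=\sum_{m<n}I_mI_n,\qquad S=\sum_nI_n .
\]
We write $\tensor A\times_n\bm v$ for the contraction with $\bm v$ in mode $n$, and the remaining modes keep their numbers. For $\bm u=(\bm u^{(1)},\dots,\bm u^{(d)})\in\mathbb R^S$, let
\[
f_{\tensor A}(\bm u)=\tensor A\times_1\bm u^{(1)}\cdots\times_d\bm u^{(d)} .
\]
The matrix $\bm A_{m,n}\in\mathbb R^{I_m\times I_n}$ is obtained by omitting the contractions in modes $m$ and $n$. The Hessian $\bm H_{\tensor A}(\bm u)$ of $f_{\tensor A}$ has zero diagonal blocks and off-diagonal blocks $\bm A_{m,n}$. At unit vectors $\bm u^{(n)}$, the HOSCF matrix is $\bm J=\bm H_{\tensor A}(\bm u)/(d-1)$. We ignore the constant factor, so the task is to compute the $R$ entries of the blocks with $m<n$.

A \emph{program} is a fixed sequence of operations $+,-,\times,\div$ on inputs, real constants and earlier results. On every admissible input it must avoid division by zero and return the exact answer. A quantity is \emph{tensor-dependent} if some entry of $\tensor A$, or some number precomputed from $\tensor A$, is used directly or indirectly in its computation. A \emph{merge} is an operation whose two operands are both tensor-dependent. Our lower bounds count only merges, so all work on the vectors alone is free in them. Our upper bounds count all operations, in units of \emph{multiply-adds} $a\pm bc$. If tensor-dependent quantities are only added, subtracted and scaled, as in all the algorithms discussed here, then each multiply-add contains at most one merge.

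Upper bounds are stated for \emph{cubical} tensors, meaning $I_1=\cdots=I_d=I\geq2$. In this case $d\leq\log_2N$ and $R=o(N)$ as $N\to\infty$. We will use the following reduction to order three. Split the modes into three groups whose sizes differ by at most one, and form the Kronecker product of the vectors in each group. Then $\tensor A$ becomes a third-order tensor with all sides at least $I^{\lfloor d/3\rfloor}\geq N^{1/5}$. Every pair of modes misses some group. Hence all blocks can be obtained from the three single-mode contractions of this third-order tensor. The work outside these three contractions is
\begin{equation}\label{eq:reduction}
O(d^2N^{4/5})=O(N^{0.9}).
\end{equation}
Evaluating the three contractions directly gives the dimension-tree bound of $(3+o(1))N$ multiply-adds.

\section{A lower bound without precomputation}\label{sec:lower}

In this section, the inputs are the entries of the tensor and of the vectors. We prepare three lemmas. The first contains everything that we need to know about the HOSCF matrix.

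\begin{lem}\label{lem:codim}
If $\tensor A\neq\bm0$, then each of the sets
\[
Z=\{\bm u\in\mathbb C^S:\bm H_{\tensor A}(\bm u)=\bm0\},\qquad
Z'=\{(\bm u,\bm y)\in\mathbb C^{2S}:\bm H_{\tensor A}(\bm u)\bm y=\bm0\}
\]
has codimension at least $3$.
\end{lem}

\begin{proof}
Write $f=f_{\tensor A}$ and $\bm H=\bm H_{\tensor A}$. By Euler's identity, $f$ and its first derivatives also vanish on $Z$. Suppose that $\dim Z\geq S-2$. Then there are $S-2$ coordinates such that no nonzero polynomial in them vanishes on $Z$. Call the other two coordinates $s$ and $t$. Since $f$ has degree at most one in every coordinate,
\[
f=f_0+f_1s+f_2t+f_3st,
\]
where the $f_j$ are polynomials in the chosen $S-2$ coordinates. The derivative $\partial_s\partial_tf=f_3$ vanishes on $Z$, so $f_3=0$. The first derivatives then give $f_1=f_2=0$, and $f$ itself gives $f_0=0$. This contradicts $\tensor A\neq\bm0$.

For $Z'$ we distinguish three kinds of points $\bm u$, and show that each contributes dimension at most $2S-3$. Let $\bm U$ be the $S\times d$ block diagonal matrix with blocks $\bm u^{(n)}$. Then
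\[
\bm U^T\bm H(\bm u)\bm U=f(\bm u)(\bm1\bm1^T-\bm I).
\]
If $f(\bm u)\neq0$, the rank of $\bm H(\bm u)$ is therefore at least $d\geq3$, and the contribution is at most $S+(S-3)$. If $f(\bm u)=0$ but $\bm H(\bm u)\neq\bm0$, the rank is at least $2$, because $\bm H(\bm u)$ is symmetric with zero diagonal. The contribution is then at most $(S-1)+(S-2)$. The points of $Z$ contribute at most $(S-3)+S$.
\end{proof}

Let $\bm T_1,\dots,\bm T_N$ be vectors of $r$ real polynomials in variables $\bm\xi$, all homogeneous of the same degree $e\geq1$. We call this family \emph{nondegenerate} if, for every nonzero $\bm c\in\mathbb R^N$, the complex zero set of $\sum_ic_i\bm T_i$ has codimension at least $3$.

Number the entries of $\tensor A$ as $A_1,\dots,A_N$. The list of block entries has the form $\sum_iA_i\bm T_i(\bm\xi)$ with $\bm\xi=\bm u$ and $r=R$. The product $\bm H_{\tensor A}(\bm u)\bm y$ has this form with $\bm\xi=(\bm u,\bm y)$ and $r=S$. By Lemma \ref{lem:codim}, both families are nondegenerate.

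Let $\mathcal R$ be the ring of real power series in $\bm\xi$ that converge near $\bm0$. An element $\alpha\in\mathcal R$ is a unit exactly when $\alpha(\bm0)\neq0$.

\begin{lem}\label{lem:unit}
Let $\bm T_1,\dots,\bm T_N$ be nondegenerate. Suppose that
\begin{equation}\label{eq:two}
\sum_ic_i\bm T_i=\alpha\bm p+\beta\bm q,
\end{equation}
where $\bm c\in\mathcal R^N$, $\bm c(\bm0)\neq\bm0$, $\alpha,\beta\in\mathcal R$ and $\bm p,\bm q\in\mathcal R^r$. Then $\alpha$ or $\beta$ is a unit.
\end{lem}

\begin{proof}
The zero set of $\bm F=\sum_ic_i(\bm0)\bm T_i$ is a cone of codimension at least $3$. Hence some three-dimensional complex subspace $L$ meets it only at $\bm0$. By homogeneity, $\|\bm F(\bm\xi)\|\geq\kappa\|\bm\xi\|^e$ on $L$ for some $\kappa>0$. The left side of \eqref{eq:two} is $\bm F(\bm\xi)+O(\|\bm\xi\|^{e+1})$, so its restriction to $L$ has an isolated zero at $\bm0$.

On the other hand, two holomorphic functions of three variables cannot have an isolated common zero. If $\alpha(\bm0)=\beta(\bm0)=0$, the right side of \eqref{eq:two} would therefore have zeros in $L\setminus\{\bm0\}$ arbitrarily close to $\bm0$.
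\end{proof}

A \emph{linear scheme} over $\mathcal R$ has input nodes and \emph{steps}. Each step creates a node $z=\alpha z'+\beta z''$ from earlier nodes, with $\alpha,\beta\in\mathcal R$. Each output is an $\mathcal R$-multiple of a node.

\begin{lem}\label{lem:scheme}
Let $\bm T_1,\dots,\bm T_N$ be nondegenerate. A linear scheme with inputs $A_1,\dots,A_N$ that computes the $r$ entries of $\sum_iA_i\bm T_i$ has at least $3N-r$ steps.
\end{lem}

\begin{proof}
We first transpose the scheme. Delete all steps that do not lead to an output, and let $s$ steps remain. There are $N+s$ nodes and $2s+r$ wires, namely two into each step and one into each output. Each wire carries a coefficient. Every node has an outgoing wire; for the inputs this follows from $\bm T_i\neq\bm0$.

Attach the standard basis vector $\bm e_j\in\mathcal R^r$ to output $j$. Going backwards, attach to each node the sum, over its outgoing wires, of the coefficient times the vector at the other end. The input $A_i$ then receives $\bm T_i$. A node with $k$ outgoing wires requires $k-1$ steps in this process. We obtain a linear scheme with inputs $\bm e_1,\dots,\bm e_r$, outputs $\bm T_1,\dots,\bm T_N$, and
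\begin{equation}\label{eq:transposed}
(2s+r)-(N+s)=s+r-N
\end{equation}
steps. It suffices to prove that this transposed scheme has at least $2N$ steps.

Write $\bm T_i=\gamma_i\bm z_i$, where $\bm z_i$ is a node of the transposed scheme. By Lemma \ref{lem:unit}, $\gamma_i$ is a unit. The node $\bm z_i$ is not an input, since $\bm T_i(\bm0)=\bm0$. The nodes $\bm z_i$ are distinct, since $\gamma_j\bm T_i-\gamma_i\bm T_j=\bm0$ with $i\neq j$ would contradict Lemma \ref{lem:unit}. They account for $N$ steps. Call the nodes created by the other steps \emph{auxiliary}. We will find $N$ auxiliary nodes.

Take the equation that defines $\bm z_i$, and move any operands of the form $\bm z_j=\gamma_j^{-1}\bm T_j$ to the left side. This gives a list of $N$ identities of the form \eqref{eq:two}, with the following two properties.
\begin{itemize}
\item[(P1)] Each right side is a combination of at most two distinct nodes, and these are inputs or auxiliary nodes.
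\item[(P2)] The vectors $\bm c(\bm0)$ belonging to the identities are linearly independent.
\end{itemize}
Property (P2) holds because, in the order of computation, these vectors form a triangular matrix with diagonal entries $\gamma_i(\bm0)^{-1}$.

Consider any identity in a list with these properties. By Lemma \ref{lem:unit}, some node on its right side has a unit coefficient. Moreover, some auxiliary node has a unit coefficient. Otherwise, setting $\bm\xi=\bm0$ would give a nontrivial linear relation between distinct vectors $\bm e_j$.

Let $\bm p$ be such an auxiliary node. Subtract multiples of this identity from the others to eliminate $\bm p$, and then discard the identity. In each remaining identity that contained $\bm p$, it is replaced by at most one other node, so (P1) is preserved. The remaining vectors $\bm c(\bm0)$ change by multiples of the discarded one, so (P2) is preserved too. We can thus repeat the operation $N$ times. An eliminated node never reappears, so there are at least $N$ auxiliary nodes. By \eqref{eq:transposed}, $s+r-N\geq2N$.
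\end{proof}

We can now prove the lower bound.

\begin{thm}\label{thm:lower}
Let $d\geq3$, and consider programs that are correct for all real tensors and all real vectors.
\begin{itemize}
\item[(a)] Computing all blocks $\bm A_{m,n}$ requires at least $3N-R$ merges.
\item[(b)] Computing $\bm H_{\tensor A}(\bm u)\bm y$ requires at least $3N-S$ merges.
\end{itemize}
Suppose instead that all $I_n\geq2$, and that the program has to be defined and correct only when all $\bm u^{(n)}$ are unit vectors. Then both bounds hold with $I_n-1$ in place of $I_n$ in $N$, $R$ and $S$.
\end{thm}

\begin{proof}
The program does not divide by zero at $\tensor A=\bm0$, $\bm\xi=\bm0$, so all its intermediate results are analytic near this point. Replace each tensor-dependent result by its differential with respect to $\tensor A$ at $\tensor A=\bm0$. This is a linear form in $A_1,\dots,A_N$ over $\mathcal R$. An operation with one tensor-dependent operand multiplies the differential by an element of $\mathcal R$. A merge forms an $\mathcal R$-linear combination of two differentials. The outputs are linear in $\tensor A$ and are therefore unchanged. We obtain a linear scheme with one step for each merge, and Lemmas \ref{lem:codim} and \ref{lem:scheme} give (a) and (b).

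For the last statement, set to zero every entry of $\tensor A$ with an index equal to $1$, and substitute
\[
\bm u^{(n)}=\Big(\sqrt{1-\|\bm v^{(n)}\|_2^2},\ \bm v^{(n)}\Big),\qquad \bm v^{(n)}\in\mathbb R^{I_n-1}.
\]
In case (b), also set the first entry of each block of $\bm y$ to zero. The outputs with all indices at least $2$ solve the same problem for the remaining subtensor and the vectors $\bm v^{(n)}$. The substitution is analytic near $\bm v=\bm0$, so the preceding argument applies.
\end{proof}

Evaluating the block $\bm A_{m,n}$ on its own takes $N-I_mI_n$ merges. For $d=3$ the total is $3N-R$, so bound (a) is attained in every format. For cubical tensors of any order, the dimension tree of Section \ref{sec:prelim} attains (a) and (b) up to $o(N)$. It also attains the bounds for unit vectors up to $o(N)$ when $I/d\to\infty$. Furthermore, nondegeneracy is preserved when $\bm T_1,\dots,\bm T_N$ are replaced by another basis of their span. Hence (a) and (b) remain true if the tensor is supplied in any basis of $\mathbb R^N$.

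The requirement that the program never divide by zero cannot be dropped. To see this, let $\tensor A$ be cubical with $d\geq4$ and $(d-1)\mid I$, and suppose that $\bm w=\bm u^{(d)}$ has no zero entry. Divide the mode-$d$ slices $\tensor A_i$ into groups $(i_1,\dots,i_{d-1})$, and replace each group by the single slice $\sum_lw_{i_l}\tensor A_{i_l}$. This takes $\frac{d-2}{d-1}N$ additions. Apply a dimension tree to the smaller tensor, with the all-ones vector in mode $d$. With $\frac3{d-1}N+O_d(N/I)$ additions, it gives $\bm A_{m,n}$ for $m<n<d$, and for each group and each $n<d$ the vector
\[
\sum_lw_{i_l}\bm A_{n,d}(:,i_l).
\]
The contractions $\tensor A_{i_l}\times_l\bm u^{(l)}$ give all columns $\bm A_{n,d}(:,i_l)$ with $l\neq n$, in another $N+O_d(N/I)$ additions. The column with $l=n$ is recovered by subtraction and division by $w_{i_n}$. The total is $(2+\frac2{d-1})N+O_d(N/I)$ merges.

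\section{Forming the HOSCF matrix in one pass}\label{sec:upper}

We now allow a \emph{table} of numbers that depend on $\tensor A$ but not on the vectors. It is computed once, before the first HOSCF iteration. By the reduction in Section \ref{sec:prelim}, the task is to compute the three contractions $\tensor A\times_n\bm u^{(n)}$ of a third-order tensor.

The starting point is the identity
\[
\sum_k\tensor A_{ijk}\big(u^{(1)}_i+u^{(2)}_j+u^{(3)}_k\big)
=[\tensor A\times_3\bm u^{(3)}]_{ij}+\big(u^{(1)}_i+u^{(2)}_j\big)\sum_k\tensor A_{ijk}.
\]
It shows that the same $N$ products serve all three contractions. However, they still have to be summed in three directions, and the $N$ weights have to be formed. We will sum the products only once, in large groups, and let large groups share a weight. The groups are chosen so that the resulting errors fall on a small set of positions, where the table corrects them.

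\subsection{The algorithm}

Let $\ell$ be a positive multiple of $20$, and put
\[
X=\{1,\dots,768\}^\ell,\qquad b=|X|=768^\ell,\qquad K=3^{\ell/10}.
\]
A \emph{cell} $x=(x_1,x_2,x_3)\in X^3$ is viewed as a $3\times\ell$ array of letters with rows $x_n$. It is a \emph{hole} if at least $\ell/4$ of its columns contain a repeated letter. Let $\Omega$ be the set of all other cells. A vector $g\in\mathbb F_3^\ell$ acts on cells by rotating the columns,
\[
(gx)_n(t)=x_{n+g_t}(t),\qquad t=1,\dots,\ell,
\]
where row numbers are taken modulo $3$. This action preserves $\Omega$. The next lemma adapts the exchange of letters along codewords in \cite{AMS} to three rows.

\begin{lem}\label{lem:cells}
The holes form a fraction at most $1/K$ of all cells. Moreover, there are subspaces $\mathcal C_1,\mathcal C_2\subset\mathbb F_3^\ell$, each with $K$ elements, with the following property. Let $g\in\mathcal C_1$ and $h\in\mathcal C_2$ not both be zero. Then, for every cell $x$, replacing any one row of $gx$ by the corresponding row of $hx$ produces a hole. In particular, all orbits of $\mathcal C_1$ and of $\mathcal C_2$ in $\Omega$ have $K$ elements.
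\end{lem}

\begin{proof}
A random column contains a repeated letter with probability at most $3/768=2^{-8}$. By the union bound, the fraction of holes is at most $2^\ell(2^{-8})^{\ell/4}=2^{-\ell}\leq1/K$.

Let $\mathcal C$ be a maximal subspace of $\mathbb F_3^\ell$ in which every nonzero vector has at least $\ell/4$ nonzero coordinates. By maximality, every vector has Hamming distance less than $\ell/4$ from $\mathcal C$. Hence
\[
|\mathcal C|\geq\frac{3^\ell}{2^\ell\,2^{\ell/4}}\geq3^{\ell/5}.
\]
Choose subspaces $\mathcal C_1,\mathcal C_2\subset\mathcal C$ of dimension $\ell/10$ with trivial intersection. If $g$ and $h$ are not both zero, then $g_t\neq h_t$ for at least $\ell/4$ columns $t$.

In such a column, the two rows of $gx$ other than row $n$ contain the letters $x_m(t)$ with $m\neq n+g_t$. One of these is $x_{n+h_t}(t)$, which is the letter in row $n$ of $hx$. The mixed cell thus has a repeated letter in each of these columns, and is a hole. Finally, if a nonzero element of $\mathcal C_1$ or $\mathcal C_2$ fixes $x$, take the other vector to be zero. The mixed cell is then $x$ itself, so $x\notin\Omega$.
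\end{proof}

Let $\tensor A\in\mathbb R^{I_1\times I_2\times I_3}$ with all $I_n$ divisible by $b$. Write an index in mode $n$ as $(a_n,x_n)$, where $1\leq a_n\leq I_n/b$ and $x_n\in X$. The entries of the tensor are then $\tensor A_a(x)$, with $a=(a_1,a_2,a_3)$ and $x\in X^3$. In Algorithm \ref{alg:one}, $P$ ranges over the orbits of $\mathcal C_1$ in $\Omega$, and $Q$ over those of $\mathcal C_2$. Each line is executed for all values of its free indices.

\begin{algorithm}
\caption{Three contractions in one pass.}\label{alg:one}
\begin{algorithmic}[1]
\Require Tensor $\tensor A$, its table, and vectors $\bm u^{(1)},\bm u^{(2)},\bm u^{(3)}$
\Ensure $\tensor A\times_n\bm u^{(n)}$ for $n=1,2,3$
\State $w^{(n)}_{a_n}(Q)\gets\sum_{z\in Q}u^{(n)}(a_n,z_n)$
\State $w_a(Q)\gets w^{(1)}_{a_1}(Q)+w^{(2)}_{a_2}(Q)+w^{(3)}_{a_3}(Q)$
\State $\sigma_a(P)\gets\sum_{x\in P}\tensor A_a(x)\,w_a(\mathcal C_2x)$
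\State $\tau_{a_1,a_2}(P)\gets\sum_{a_3}\sigma_a(P)$
\State $E(a_1,i;a_2,j)\gets\sum_{y\in\Omega,\ (y_1,y_2)=(i,j)}\tau_{a_1,a_2}(\mathcal C_1y)$
\State Evaluate $\bm\Delta$ from the table and output $\tensor A\times_3\bm u^{(3)}=\bm E+\bm\Delta$
\State Repeat lines 4--6 with mode $1$, and then mode $2$, in the role of mode $3$
\end{algorithmic}
\end{algorithm}

The correction in line 6 is defined by $\bm\Delta=\tensor A\times_3\bm u^{(3)}-\bm E$. Each entry of $\bm\Delta$ is a linear form in the entries of the three vectors, and its coefficients are integer linear combinations of entries of $\tensor A$. The table consists of those coefficients that do not vanish identically, for all three contractions. The algorithm is then correct by definition, and the next lemma shows that the table is small.

\begin{lem}\label{lem:sparse}
The linear form $\Delta(a_1,i;a_2,j)$ involves only the $2b$ variables $u^{(1)}(a_1,\cdot)$ and $u^{(2)}(a_2,\cdot)$, and those variables $u^{(3)}(a_3,k)$ for which $(i,j,k)$ is a hole. The analogous statement holds for the other two contractions.
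\end{lem}

\begin{proof}
Both groups act freely on $\Omega$. Substituting lines 1--4 into line 5, with $y=gx$ and $z=hx$, we obtain
\begin{equation}\label{eq:expand}
E(a_1,i;a_2,j)=\sum_{a_3}\ \sum_{\substack{x\in\Omega,\ g\in\mathcal C_1,\ h\in\mathcal C_2\\ (gx)_1=i,\ (gx)_2=j}}
\tensor A_a(x)\sum_{n=1}^3u^{(n)}\big(a_n,(hx)_n\big).
\end{equation}
The terms with $n=1,2$ involve only the stated $2b$ variables. A term contributes to the coefficient of $u^{(3)}(a_3,k)$ exactly when
\[
\big((gx)_1,(gx)_2,(hx)_3\big)=(i,j,k).
\]
If $(i,j,k)$ is not a hole, Lemma \ref{lem:cells} forces $g=h=0$, and hence $x=(i,j,k)$. The coefficient is then $\tensor A_a(i,j,k)$. It equals the coefficient in $\tensor A\times_3\bm u^{(3)}$ and cancels in $\bm\Delta$. Lemma \ref{lem:cells} applies to each of the three rows, so the same proof covers the other contractions.
\end{proof}

\subsection{Computational complexity}

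Only line 3 of Algorithm \ref{alg:one} reads the tensor. Its sums are independent of each other, so they can be evaluated in parallel. All other lines contribute terms of lower order.

\begin{thm}\label{thm:upper}
Let $\tensor A$ be a cubical tensor of order $d\geq3$ with $N$ entries. There is a table of $O(N^{0.999})$ integer linear combinations of its entries, computable with $O(N^{1.01})$ additions and subtractions, with the following property. Given $\tensor A$, the table and any vectors $\bm u^{(n)}$, a division-free program computes all blocks $\bm A_{m,n}$ with
\[
N+O(N^{0.999})
\]
multiply-adds. The implied constants are absolute.
\end{thm}

\begin{proof}
We first count the cost of Algorithm \ref{alg:one} for a third-order tensor with $N$ entries, all sides divisible by $b$, and shortest side $M$. Line 1 takes at most $b^2(I_1+I_2+I_3)=O(bN/M)$ additions. Line 2 takes at most $2N/K$ additions, and line 3 at most $N$ multiply-adds. For each of the three contractions, line 4 takes at most $N/K$ additions and line 5 at most $bN/M$.

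By Lemmas \ref{lem:cells} and \ref{lem:sparse}, each contraction needs at most $2bN/M+N/K$ table entries. Each of them is used in one multiply-add. Thus the size of the table, and the cost beyond $N$, are both
\begin{equation}\label{eq:overhead}
O\Big(\frac NK+\frac{bN}M\Big).
\end{equation}
If the sides are at least $b$ but not divisible by $b$, we pad with zeros. This increases $N$ by $O(bN/M)$ and preserves \eqref{eq:overhead}. Running through the terms of \eqref{eq:expand} builds the table with $O(K^2N)$ additions and subtractions.

Now reduce the given tensor to order three as in Section \ref{sec:prelim}, so that $N^{1/5}\leq M\leq N^{1/3}$. We may assume that $N$ is large. Let $\ell$ be the largest multiple of $20$ with $b\leq\sqrt M$. Then $b=\Theta(\sqrt M)$ and $b^{1/61}\leq K\leq b^{1/60}$. Consequently,
\[
N/K=O(N^{1-1/610}),\qquad bN/M\leq N^{0.9},\qquad K^2N\leq N^{1+1/180}.
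\]
Together with \eqref{eq:reduction} and \eqref{eq:overhead}, these bounds prove the theorem.
\end{proof}

One can also keep $\ell$ fixed. For every $\varepsilon>0$ and all sufficiently large $N$, this gives at most $(1+\varepsilon)N$ multiply-adds after $O_\varepsilon(N)$ precomputation. The next theorem shows that the constant $1$ is optimal.

\begin{thm}\label{thm:optimal}
Let the table consist of any finite number of continuous functions of $\tensor A$. A program that computes all blocks, for all tensors and all unit vectors, performs at least $N-R$ merges.
\end{thm}

\begin{proof}
Delete all operations that do not lead to an output. Suppose that $k$ stored numbers, from the tensor or from the table, are still used. The values of the blocks at all unit vectors determine $\tensor A$. These $k$ numbers therefore define a continuous injection $\mathbb R^N\to\mathbb R^k$, and $k\geq N$ by invariance of domain.

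Let there be $s$ merges, and $t$ operations with exactly one tensor-dependent operand. Each of the $k+s+t$ tensor-dependent quantities is used as an operand or as an output. Hence $k+s+t\leq2s+t+R$, which gives $s\geq N-R$.
\end{proof}

\subsection{A simple variant for higher orders}

The value of $b$ in Algorithm \ref{alg:one} is far too large for practical use. For $d\geq5$, a Reed--Solomon code \cite{RS} of length $d-1$ already improves on the constant $3$, and its leading constant tends to $1$ as $d$ grows.

\begin{thm}\label{thm:simple}
Let $\tensor A$ be cubical with $d\geq5$. There is a linear encoding of $\tensor A$ from which a division-free program computes all blocks. Both the size of the encoding and the number of multiply-adds are
\[
\frac{d-1}{d-3}N+O_d(N/I).
\]
\end{thm}

\begin{proof}
Cut $\tensor A$ along mode $d$ into slabs $\tensor A^{[1]},\dots,\tensor A^{[d-3]}$ of thickness $\lceil I/(d-3)\rceil$, padding with zeros. Choose distinct real numbers $\zeta_1,\dots,\zeta_{d-1}$, and store
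\[
\tensor B_l=\sum_{j=1}^{d-3}\zeta_l^{\,j-1}\tensor A^{[j]},\qquad l=1,\dots,d-1 .
\]
Given the vectors, compute $\tensor B_l\times_l\bm u^{(l)}$ for every $l$. This takes one multiply-add for each stored number and leaves $O_d(N/I)$ numbers.

Fix $m<n<d$. For each of the $d-3$ values $l\notin\{m,n\}$, continue the contraction of $\tensor B_l$ until only the modes $m,n,d$ remain. The inverse of a fixed Vandermonde matrix of order $d-3$ converts the results into the same contractions of the slabs. We thus obtain $\tensor A$ contracted in all modes except $m,n,d$. One more contraction gives each of $\bm A_{m,n}$, $\bm A_{m,d}$ and $\bm A_{n,d}$. All these later steps together cost $O_d(N/I)$.
\end{proof}

For the orders $d=5,6,7,8$ used in the timing experiments of \cite{XLY}, the leading constants in Theorem \ref{thm:simple} are $2$, $5/3$, $3/2$ and $7/5$. Independent evaluation of the blocks has the constants $10$, $15$, $21$ and $28$.

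\section{Conclusions}\label{sec:concl}

We have determined the leading term in the cost of the HOSCF matrix of a cubical tensor, measured in merges, for branch-free programs that are defined for all vectors. It is $3N$ when the program starts from the entries of the tensor. It is $N$ when precomputation is allowed, and $o(N)$ additional stored numbers suffice. In both cases, the same leading number of multiply-adds is enough for the entire computation. All results concern operation counts in exact arithmetic, and we have not studied rounding errors or running times. It remains open how small the table can be, whether one pass is achievable for third-order tensors of practical size, and what the optimal constant without precomputation is when both division and branching are allowed.

\end{document}
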